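# Matching Rates and the Price of Anonymity in Federated Probe-Logit Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated distillation, $K$ sites each spend $B$ bits describing a distribution over $V$ tokens. Dubey and Huo (2026) showed that quantize-and-average protocols have Kullback–Leibler risk of order $K^{-1}2^{-2B/V}$, whereas node-specific encoders reach the exponent $2KB/(V-1)$. They left open the class in between, in which all nodes run the same randomized encoder. We determine its rate along the bandwidth axis. For $V>2K$ the minimax risk has order $2^{-2KB/D}$, where

$$D=\min_{1\le m<K}\frac Km\Bigl\{2+(V-1)\sum_{j=K-m+1}^K\frac1j\Bigr\};$$

a factor polynomial in $B$ remains only when the minimum is tied. Anonymity thus acts like an enlarged vocabulary. It adds exactly $2K$ tokens in small federations and about $2\sqrt V$ in large ones. The condition $V>2K$ is sharp: for $5\le V\le2K$ this exponent is unattainable. We also find the exact exponents over many rounds with a broadcast downlink. Stateless nodes pay two extra tokens, and nodes with memory pay nothing if and only if $V\ge5$.

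## 1 Introduction

A federation often cannot give its members serial numbers. As a running example, consider hospitals that report predictions on public probe inputs through a relay that hides the sender, with a roster that changes daily. Every hospital runs the same program, and the aggregator receives an unordered collection of messages. Averaging quantized logits works in this setting. Dividing one long description among the hospitals appears not to, since none of them knows which part to send.

Dubey and Huo (2026) quantify both options for Federated Probe-Logit Distillation. When all nodes know the target logit, unbiased scalar averaging has risk of order $K^{-1}2^{-2B/V}$, while the best unrestricted protocol has exponent $2KB/(V-1)$. Their Proposition 13 asks whether the separation extends to the *full symmetric class*, with identical randomized encoders and a permutation-invariant decoder. They also leave multi-round lower bounds open. We show that this class has a bandwidth exponent of its own, and we compute it.

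**Statistical reading of the rate.** Put $d=V-1$, and say that a $T$-round risk $2^{-2KBT/D}$ has *effective dimension* $D$. The first two rows below are due to Dubey and Huo, and the others are proved here.

| Protocol class | Effective dimension |
|---|---|
| Scalar averaging | $KV$ |
| Node-specific encoders | $d$ |
| Symmetric, one round, $V>2K$ | the formula above, $d+\Theta(\min\{K,\sqrt d\})$ |
| Symmetric, one round, $5\le V\le2K$ | $d+2\sqrt d+O(1)$, strictly above the formula |
| Symmetric, many rounds, stateless nodes, $V\ge3$ | $d+2$ |
| Symmetric, many rounds, nodes with memory | $d$ if and only if $V\ge5$ |

Identical nodes can say different things only by randomizing. Randomness consumes message bits, and it occasionally fails, so that several nodes send the same message. These collisions are rare, but the target risk is itself exponentially small, so they determine the rate.

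**Earlier work.** Identical quantizers have been studied at the $1/K$ scale (Luo, 2005; Kar et al., 2012). The exponentially accurate compressors of Vardhan and Mazumdar (2025) assign distinct levels to identified clients. Tagged, unordered messages and repeated draws appear in DNA storage (Shomorony and Heckel, 2020; Ling and Scarlett, 2024), where the criterion is block error. Merhav (2012) bounds estimation exponents over repeated uses of a fixed channel. Zhang et al. (2026) obtain exponents for the probability that anonymous users fail to acquire distinct names. None of these gives the risk exponent of the symmetric class.

We borrow several tools. The layered code and the entropy chain in our converse come from priority encoding and multilevel diversity coding (Albanese et al., 1996; Yeung and Zhang, 1999), which Tian et al. (2009) carried to lossy multiple descriptions. Balancing layers against outage probabilities is familiar from fading channels (Gündüz and Erkip, 2008). In those problems the losses are prescribed. Here no message is lost and there is only one risk constraint. We show that symmetry alone forces every encoder to solve a multiple-description problem, whose loss probabilities it must buy with its own bits.

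**Contributions.**

1. **Matching single-round bounds (Theorems 2 and 3).** A converse for all symmetric encoders is matched, for $V>2K$, by random tags and layered Reed–Solomon codes.
2. **A sharp threshold (Theorem 5).** For $V\le2K$ a second obstruction strictly lowers the exponent, apart from a few small cases that we list.
3. **Finite samples (Proposition 6).** Exact agreement among nodes is unnecessary. With $n$ observations per node the rate is $n^{-1}+2^{-2KB/D}$, up to logarithmic factors.
4. **Multi-round exponents (Theorems 7 and 8).** We prove lower bounds for arbitrary symmetric interactive protocols and attain them, both with and without node memory.

**Scope.** We fix $K\ge2$ and $V\ge2$ and let the bit budget grow. Growth of $K$ at a fixed budget, the limit in which Dubey and Huo phrase their scalar separation, is not studied. For $V\le2K$ we determine the single-round exponent only within a factor $1+2/d$.

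## 2 Setup

**Target and risk.** We use the noiseless-logit problem of Dubey and Huo (2026, Section 6). Fix $L>0$ and $0\le c_p<1-1/V$. Every node knows a vector $\ell^\star$ in

$$\mathcal L_{c_p}=\{\ell\in[-L,L]^V:\ \mathbf 1^\top\ell=0,\ 1-\|\mathrm{softmax}(\ell)\|_2^2\ge c_p\}.$$

The aggregator outputs $\hat P$. Its risk is the supremum over $\ell^\star$ of $\mathbb E\,\mathrm{KL}(P^\star\|\hat P)$, where $P^\star=\mathrm{softmax}(\ell^\star)$.

**Symmetric protocols.** Node $i$ sends $Y_i=\psi(\ell^\star,U,U_i)\in\{0,1\}^B$. The measurable map $\psi$ is common to all nodes, $U$ is public randomness, and the private seeds $U_i$ are i.i.d. and independent of $U$. The output is a function of $U$ and the multiset of messages. Write $\mathfrak M^{\rm sym}$ for the minimax risk over this class.

**Conventions.** The KL risk is in nats. Entropies, mutual information and $\log$ are in bits, and $\mathrm{KL}_2$ denotes divergence in bits. Positive constants $c,C$ may change between lines. They depend only on $(K,V,L,c_p)$.

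## 3 Binary Addresses and the Unrestricted Rate

All our protocols deliver a prefix of a single bit string. For $v\le d$ put $t_v=(\ell^\star_v-\ell^\star_V+2L)/(4L)\in[0,1]$. The *address* of $\ell^\star$ lists the first binary digits of $t_1,\dots,t_d$, then their second digits, and so on. Any finite string, padded with zeros, defines a vector $\hat t$ and hence a distribution $\hat P$.

**Lemma 1 (Prefix accuracy).** *If a string agrees with the address in its first $N$ bits, then $\mathrm{KL}(P^\star\|\hat P)\le32L^2\,2^{-2N/d}$.*

*Proof.* The logit errors $e_v=4L(\hat t_v-t_v)$ and $e_V=0$ lie in an interval of length $8L\,2^{-\lfloor N/d\rfloor}$. The divergence equals $\ln\sum_vp_v^\star e^{e_v}-\sum_vp^\star_ve_v$. Hoeffding's lemma bounds this by one eighth of the squared length. ∎

Identified nodes can send consecutive blocks of the address. This recovers the unrestricted exponent $2KB/d$.

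## 4 Matching Lower Bound and Single-Round Achievability

Define

$$D_m(K,d)=\frac Km\Bigl(2+d\sum_{j=K-m+1}^K\frac1j\Bigr),\qquad D(K,d)=\min\{Kd,\ D_1,\dots,D_{K-1}\},\tag{1}$$

and abbreviate $D=D(K,d)$. The entry $Kd$ corresponds to all nodes sending the same $B$ address bits. It can be dropped when $d\ge4$, because then $D_1=d+2K\le Kd$.

**Theorem 2 (Lower bound for the full symmetric class).** *For all $K\ge2$, $V\ge2$ and $B\ge1$,*

$$\mathfrak M^{\rm sym}\ge c\,B^{-C}\,2^{-2KB/D}.$$

*If exactly one entry attains the minimum in (1), the factor $B^{-C}$ can be omitted.*

**Interpretation.** Suppose each message contains $s$ bits of private randomness. With probability about $2^{-(K-j)s}$, only $j$ distinct messages arrive. A risk of $2^{-X}$ therefore requires that $j$ messages already give squared error $2^{-x_j}$, where

$$x_j=(X-(K-j)s)_+\quad(1\le j\le K),\qquad x_0=0.\tag{2}$$

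Improving from $x_{j-1}$ to $x_j$ takes $d(x_j-x_{j-1})/2$ bits, which can be shared among only $j$ messages. The message length should thus be

$$\Phi(s,X)=s+\frac d2\sum_{j=1}^K\frac{x_j-x_{j-1}}j.\tag{3}$$

Its minimum over $s$ is $DX/(2K)$. Appendix A.2 proves that arbitrary encoders obey this accounting.

**Protocol.** Suppose $V>2K$. Choose $m$ with $D=D_m$, and a tag length $h$. For $j=K-m+1,\dots,K$ put $r_j=\lceil dh/(2j)\rceil$. Since $d\ge2K$, we have $r_j\ge h$, so distinct tags can be read as distinct elements of $\mathbb F_{2^{r_j}}$.

1. Cut the start of the address into blocks of $jr_j$ bits, in increasing order of $j$. Read block $j$ as a polynomial of degree below $j$ over $\mathbb F_{2^{r_j}}$.
2. Each node draws a uniform $h$-bit tag. It sends the tag and the value of every polynomial at that tag.
3. If $J$ distinct tags arrive, the aggregator interpolates all blocks with $j\le J$.

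**Theorem 3 (Achievability).** *(i) If $V>2K$ and $D=D_m$, then for every $B$,*

$$\mathfrak M^{\rm sym}\le32L^2(2K^2)^m\,2^{-2KB/D}.$$

*No public randomness is needed. (ii) For all $K$ and $V$, $\ \mathfrak M^{\rm sym}\le C\,2^{-2KB/D(K,d+2)}$.*

**Corollary 4 (Price of anonymity).** *If $V>2K$, then $\mathfrak M^{\rm sym}=2^{-2KB/D+O(\log B)}$ as $B\to\infty$, and $\mathfrak M^{\rm sym}=\Theta(2^{-2KB/D})$ unless the minimum in (1) is tied. In particular,*

$$\mathfrak M^{\rm sym}=\Theta\bigl(2^{-2KB/(V-1+2K)}\bigr)\qquad\text{when }V-1>2K(K-1).$$

*For every $K\ge2$ and $d\ge4$,*

$$\max\Bigl\{\min\{2K,\sqrt{2d}\},\ 2\sqrt d-\frac d{2K}\Bigr\}\le D-d\le\min\{2K,\ 2\sqrt d+2\}.\tag{4}$$

Since $d<D\le Kd<KV$, the symmetric class lies strictly between the two classes of Dubey and Huo. Its risk is exponentially larger in $B$ than the unrestricted risk, and exponentially smaller than that of scalar averaging. For large vocabularies it retains all but an $O(V^{-1/2})$ fraction of the unrestricted exponent.

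### 4.1 The threshold at $V=2K$

The protocol uses $V>2K$ only to fit the tags into the smallest field. This looks like a limitation of Reed–Solomon codes, but no encoder avoids it.

**Theorem 5 (Sharpness of the threshold).** *If $V\le2K$ and $D<Kd$, then*

$$\limsup_{B\to\infty}\frac1B\log\frac1{\mathfrak M^{\rm sym}}<\frac{2K}D.$$

Equality $D=Kd$ holds only for $K=2$ with $V\le5$, and for $K\in\{3,4\}$ with $V=2$. In those cases a single node already attains the optimal exponent. In every other case, (1) is the effective dimension if and only if $V>2K$.

The obstruction is a second kind of collision. A protocol attaining (1) can devote only $r=ds/(2K)$ bits of each message to its last layer. After $K-1$ messages, two well-separated targets remain plausible, and the last message is compatible with both with probability at least about $2^{-r}$. When $d<2K$, this is far more likely than a repeated message.

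The resulting loss is small. Termwise, $D(K,d+2)\le(1+2/d)D(K,d)$. For $5\le V\le2K$, Theorems 2 and 3(ii) and (4) place the effective dimension between $d+2\sqrt d-1$ and $d+2\sqrt d+5$.

### 4.2 Finite samples and disagreement

Dubey and Huo note that their global-index protocol fails when nodes hold slightly different estimates. A linear code can be repaired with a short header. For identified nodes, Cai and Wei (2024) handle the same difficulty with Gray codes.

Let $\mathfrak M_n^{\rm sym}$ be the symmetric minimax risk when each node sees $n$ independent draws from $P^\star$ in place of $\ell^\star$.

**Proposition 6 (Joint rate in $n$ and $B$).** *For $V>2K$, $n\ge2$ and $B\ge1$,*

$$c\Bigl(\frac1n+B^{-C}2^{-2KB/D}\Bigr)\le\mathfrak M_n^{\rm sym}\le C\Bigl(\frac{\log n}n+B^C2^{-2KB/D}\Bigr).$$

## 5 Multi-Round Rates

A downlink lets the aggregator report collisions, so they can be repaired after they occur. Consider $T$ rounds with $B$ uplink bits per node in each, and an uncharged broadcast after every round. A node's message is a common function of the round number, $\ell^\star$, $U$, the earlier broadcasts and its private seed.

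**Protocol classes.** *Persistent* nodes keep their seeds, and the aggregator sees the multiset of their $K$ message histories. *Stateless* nodes draw new seeds in every round, as when each round recruits new clients, and the aggregator sees each round's multiset. Denote the minimax risks by $\mathfrak M_T^{\rm per}$ and $\mathfrak M_T^{\rm sl}$.

**Theorem 7 (Persistent nodes).** *Let*

$$\gamma=\min\sum_k\max\{2/d,\ g_k-1\},$$

*where the minimum runs over partitions of $K$ into positive integers $g_k$. For all $B,T\ge1$,*

$$c(BT)^{-C}2^{-\gamma BT}\le\mathfrak M_T^{\rm per}\le32L^2(T+1)^{K-1}2^{-\gamma B(T-K+1)}.$$

*Moreover, $\gamma$ equals the unrestricted value $2K/d$ if and only if $V\ge5$.*

Thus $\gamma$ is the exact exponent as $T\to\infty$, even at $B=1$. A group of $g$ nodes with equal histories has two uses for a bit. Describing the target gains $2/d$ in the exponent. Trying to separate gains $g-1$, through the probability of failing to do so. For $V\in\{3,4\}$ and even $K$, the worst event leaves the nodes in pairs, and $\gamma=K/2$. For $V=2$ and $3\mid K$, it leaves them in triples, and $\gamma=2K/3$.

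**Theorem 8 (Stateless nodes).** *Let $\gamma_0=\max\{2/d,\ 2K/(d+2)\}$, which equals $2K/(V+1)$ when $V\ge3$. For all $B,T\ge1$,*

$$c(BT)^{-C}2^{-\gamma_0BT}\le\mathfrak M_T^{\rm sl}\le C^T2^{-\gamma_0B(T-K)}.$$

Hence $\mathfrak M_T^{\rm sl}=2^{-(\gamma_0+o(1))BT}$ as both $B$ and $T$ grow. These theorems are sharp when $T\gg K$, but one broadcast already removes the $\sqrt V$ penalty.

**Proposition 9 (Two rounds).** *If $d\ge12$, then $\mathfrak M_2^{\rm per}\le C\,2^{-4KB/(d+4)}$. The effective dimension is therefore at most $d+4$.*

## 6 Numerical Illustrations

The table evaluates (1) at the GPT-2 vocabulary size $V=50{,}257$.

| $K$ | Optimal number of layers $m$ | $D-d$ | Fraction $d/D$ of the unrestricted exponent |
|---|---|---|---|
| 7 | 1 | 14 | 0.9997 |
| 100 | 1 | 200 | 0.9960 |
| 1,000 | 9 | 424.4 | 0.9916 |

One layer is optimal for every $K\le159$. At $K=7$, Theorem 3 gives risk at most $3136L^2\,2^{-14B/50270}$. For all $B\le1000V$ this is below the bound $\frac92VL^2\,2^{-14B/50256}$ that Dubey and Huo obtain with node identities. These figures concern a common target, and they do not apply to a federation of substantially different models.

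## 7 Discussion

Along the bandwidth axis, anonymity has a positive price, but for large vocabularies it explains little of the gap between averaging and unrestricted coding. The layered protocol is anonymous, and with a short header it tolerates sampling noise. When designed for $k$ nodes, it keeps its guarantee whenever at least $k$ respond, provided dropout is independent of the tags.

Three questions remain: the exact single-round exponent for $V\le2K$, whether a polynomial factor is really present at ties in (1), and the exact exponents at a fixed number of rounds.

## Appendix A: Proofs for Section 4

### A.1 Preliminaries

**Reduction to a cube.** For $\theta\in[0,1]^d$ let $P_\theta=\mathrm{softmax}(\alpha\theta,0)$. Choose $\alpha>0$ small enough that all the centered logits lie in $\mathcal L_{c_p}$, which is possible because $c_p<1-1/V$. Draw $\theta$ uniformly from $[0,1)^d$, and fix a value of $U$ at which the Bayes risk is at most its average. The decoder is now deterministic and has finitely many outputs.

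For each output, choose $\hat\theta\in[0,1]^d$ minimizing $\|P_{\hat\theta}-\hat P\|_1$. Since $\alpha\theta_v=\ln(p_v/p_V)$ and all probabilities are at least $e^{-\alpha}/V$, we have $\|\theta-\theta'\|_\infty\le C\|P_\theta-P_{\theta'}\|_1$. The triangle and Pinsker inequalities give

$$\Lambda:=\|\hat\theta-\theta\|_\infty^2\le C\,\mathrm{KL}(P_\theta\|\hat P).$$

It therefore suffices to bound $\mathbb E\Lambda\in(0,1]$ from below. This reduction also applies to multi-round protocols. In one round, the messages are i.i.d. given $\theta$, with some law $q_\theta$.

**The function $\Phi$.** If $z_0=0$, summation by parts gives

$$\sum_{j=1}^k\frac{z_j-z_{j-1}}j=\sum_{j<k}\frac{z_j}{j(j+1)}+\frac{z_k}k,\tag{5}$$

which is a convex combination of $z_1,\dots,z_k$. Hence $\Phi$ is convex, Lipschitz and positively homogeneous on $[0,\infty)\times\mathbb R$.

The function $\Phi(\cdot,1)$ is piecewise linear, with breakpoints $1/m$ for $1\le m<K$ and slope $1$ beyond $1$. Its values at $0$ and $1/m$ are $d/2$ and $D_m/(2K)$. Consequently

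$$\min_{s\ge0}\Phi(s,X)=\frac{DX}{2K}\qquad(X\ge0).\tag{6}$$

If the minimum in (1) is not tied, then $\Phi(\cdot,1)$ has a unique minimizer $\sigma$, and

$$\Phi(s,X)\ge\frac{DX}{2K}+c\,|s-\sigma X|\qquad(s,X\ge0).\tag{7}$$

The slope of $\Phi(\cdot,1)$ at zero is $1-\frac d2(K-\sum_{j\le K}1/j)$. By convexity, $D=Kd$ exactly when this slope is nonnegative. This gives the cases listed after Theorem 5.

### A.2 Proof of Theorem 2

A *flat model* with parameters $(s,\omega)$ draws $\theta$ uniformly from a subset of the cube of volume at least $\omega$. It then draws $Y_1,\dots,Y_K$ independently and uniformly from a set $\Gamma_\theta\subseteq\{0,1\}^B$ of size $2^s$. The number $s$ need not be an integer.

**Lemma 10 (Flattening).** *Let $\omega_0,\dots,\omega_B>0$ have sum at most one. For some $h\in\{0,\dots,B\}$ there is a flat model with $\omega=\omega_h$ and $h-\log(2/\omega)\le s\le h$, in which the original decoder has expected loss at most $4^K\omega^{-K-1}\mathbb E\Lambda$.*

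*Proof.* Put $\Gamma_\theta^h=\{y:2^{-h-1}<q_\theta(y)\le2^{-h}\}$. Together these sets carry mass at least $1/2$. The sets $\Theta_h=\{\theta:q_\theta(\Gamma^h_\theta)\ge\omega_h/2\}$ therefore cover the cube, so some $\Theta_h$ has volume at least $\omega=\omega_h$.

For $\theta\in\Theta_h$, the set $\Gamma^h_\theta$ has at least $2^s:=\lceil\omega2^{h-1}\rceil$ elements. Let $\Gamma_\theta$ consist of the lexicographically first $2^s$ of them. Each has $q_\theta(y)\ge(\omega/4)2^{-s}$. The original joint density of $(\theta,Y_1,\dots,Y_K)$ is thus at least $\omega(\omega/4)^K$ times the flat one. ∎

Write $Y^j=(Y_1,\dots,Y_j)$. For $x\ge0$, let $W_x$ be the dyadic cube of side $2^{-\lfloor x/2\rfloor}$ containing $\theta$. It takes at most $2^{dx/2}$ values, and in a flat model

$$\tfrac d2x-d-\log(1/\omega)\le H(W_x)\le\tfrac d2x.\tag{8}$$

**Lemma 11 (Collisions force partial decoding).** *If a flat model has $\mathbb E\Lambda\le2^{-X}$, then $H(W_{x_j}\mid Y^j)\le4d$ for the levels $x_1,\dots,x_K$ in (2).*

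*Proof.* Given $(\theta,Y^j)$, all remaining messages equal $Y_1$ with probability $2^{-(K-j)s}$. Since also $\Lambda\le1$, the estimator $\tilde\theta=\hat\theta(Y^j,Y_1,\dots,Y_1)$ satisfies $\mathbb E\|\tilde\theta-\theta\|_\infty^2\le2^{-x_j}$.

With $\nu=\lfloor x_j/2\rfloor$, the integer $\Delta_v=\lfloor2^\nu\theta_v\rfloor-\lfloor2^\nu\tilde\theta_v\rfloor$ has $\mathbb E|\Delta_v|\le2$. Comparison with the law $2^{-|k|}/3$ on $\mathbb Z$ gives $H(\Delta_v)\le2+\log3<4$. Finally, $Y^j$ and $\Delta_1,\dots,\Delta_d$ determine $W_{x_j}$. ∎

**The entropy chain.** We now apply the multilevel diversity argument to these cubes. In a flat model put $f_j(x)=H(Y^j\mid W_x)/j$. The messages are exchangeable given $W_x$, so $H(Y_i\mid Y^{i-1},W_x)$ is nonincreasing in $i$. It is also at least $H(Y_i\mid\theta)=s$. Hence

$$B\ge f_1(x)\ge\dots\ge f_K(x)\ge s.$$

For $x\le x'$ the cubes are nested, so

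$$j\{f_j(x)-f_j(x')\}=I(Y^j;W_{x'}\mid W_x)\ge H(W_{x'})-H(W_x)-H(W_{x'}\mid Y^j).\tag{9}$$

Take any levels $0=z_0\le z_1\le\dots\le z_k$ with $k\le K$. Monotonicity in $j$ gives $\sum_{j\le k}\{f_j(z_{j-1})-f_j(z_j)\}\le B-f_k(z_k)$. Combining this with (9), (5) and (8) yields

$$B\ge f_k(z_k)+\frac d2\sum_{j\le k}\frac{z_j-z_{j-1}}j-\sum_{j\le k}\frac{H(W_{z_j}\mid Y^j)}j-d-\log\frac1\omega.\tag{10}$$

**Conclusion.** Write the original expected loss as $2^{-X}$. Lemma 10 gives a flat model with expected loss at most $2^{-X'}$, where $X'=X-2K-(K+1)\log(1/\omega_h)$. Lemma 11 and (10) with $k=K$ give $B\ge\Phi(s,X')-C-\log(1/\omega_h)$. Because $\Phi$ is Lipschitz,

$$B\ge\Phi(h,X)-C\log(2/\omega_h).$$

With $\omega_h=1/(B+1)$, equation (6) gives $X\le2KB/D+C\log(B+1)$. This proves the first claim.

In the untied case choose instead $\omega_h=\frac14(1+|h-\sigma X|)^{-2}$. These weights sum to at most $\pi^2/12<1$. By (7),

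$$B\ge\frac{DX}{2K}+c|h-\sigma X|-C\log(2+|h-\sigma X|).$$

The sum of the last two terms is bounded below by a constant, so $X\le2KB/D+C$. ∎

### A.3 Proof of Theorem 3

Let $J$ be the number of distinct values among $K$ independent uniform $h$-bit tags. Given the earlier tags, node $i$ repeats one of them with probability at most $(i-1)2^{-h}$. A union bound over sets of $z$ repeating nodes gives

$$\Pr[K-J\ge z]\le\Bigl(\tbinom K2\,2^{-h}\Bigr)^z.\tag{11}$$

**Part (i).** Set $h=\lfloor2K(B-m)/(mD)\rfloor$, and suppose first that $h\ge1$. The message length is

$$h+\sum_jr_j\le\frac{mDh}{2K}+m\le B.$$

The aggregator recovers the first $(m-K+J)_+$ blocks, each of at least $dh/2$ bits. By Lemma 1 and (11), the risk is at most

$$32L^2\sum_{z=0}^m\Bigl(\tbinom K22^{-h}\Bigr)^z2^{-(m-z)h}\le32L^2(K^2/2)^m\,2^{-mh}.$$

If $h\le0$, the empty prefix satisfies the same final bound. Since $D\ge d\ge2K$, we have $mh\ge2KB/D-2m$, which proves (i).

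**Part (ii).** Put $D'=D(K,d+2)$. If $D'=K(d+2)$, let every node send the first $B$ address bits. Otherwise choose $m$ with $D'=D_m(K,d+2)$, and let $h$ be the largest even integer with $mD'h/(2K)+m\le B$. We may assume $h>0$, since bounded $B$ is absorbed into $C$.

Cut the start of the address into blocks $A_{K-m+1},\dots,A_K$ of $dh/2$ bits each. For each tag $\tau$ and block index $j$, let $G_{\tau j}$ be an independent, public, uniform binary matrix with $r_j=\lceil(d+2)h/(2j)\rceil$ rows. A node draws a tag $\tau$ and sends it together with all products $G_{\tau j}A_{\le j}$ over $\mathbb F_2$. This fits in $B$ bits. The aggregator outputs the lexicographically first string consistent with all messages.

Let $E_j$ be the event that the first wrong block is block $j$, and condition on the tags. If $J\ge j$, then $E_j$ requires an error pattern on blocks $j,\dots,J$ that is nonzero in block $j$ and passes all received checks of those layers. A fixed pattern passes with probability $2^{-J(r_j+\dots+r_J)}$, and $Jr_i\ge(d+2)h/2$ for $i\le J$. Therefore

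$$\Pr[E_j\mid\text{tags}]\le2^{(J-j+1)dh/2}\,2^{-(J-j+1)(d+2)h/2}=2^{-(J-j+1)h}.$$

This bound is trivial when $J<j$. By (11), $\Pr[E_j]\le C2^{-(K-j+1)h}$. On $E_j$ the loss is at most $32L^22^{-(j-1-K+m)h}$. Each $E_j$, and the event of no error, thus contributes at most $C2^{-mh}\le C2^{-2KB/D'}$. ∎

### A.4 Proof of Corollary 4

The rates follow from Theorems 2 and 3. For the size of $D$, write

$$D_m-d=\frac{2K}m+\frac dm\sum_{i=1}^{m-1}\frac i{K-i}.$$

The sum is at least $(m-1)/(K-1)$. When $d>2K(K-1)$, it follows that $D_m>D_1$ for $m\ge2$, and also $Kd>D_1$.

The sum is also at least $m(m-1)/(2K)$, so $D_m-d\ge2K/m+d(m-1)/(2K)$. By the arithmetic–geometric mean inequality this is at least $2\sqrt d-d/(2K)$. It is at least $\sqrt{2d}$ for $m\ge2$, and it equals $2K$ for $m=1$.

For the upper bound, use either $m=1$ or $m=\lceil\mu K\rceil$ with $\mu=2/(2+\sqrt d)\le1/2$. The second choice gives

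$$D_m-d\le\frac2\mu+\frac{d\mu}{2(1-\mu)}=2\sqrt d+2.\qquad∎$$

### A.5 Proof of Theorem 5

Suppose the claim fails. By Lemma 10 with $\omega=1/(B+1)$, there are flat models along a sequence $B\to\infty$ with $\mathbb E\Lambda\le2^{-X}$ and $X=2KB/D-o(B)$. Lemma 11, (10) and (6) force $\Phi(s,X)=B+o(B)$.

Pass to a subsequence on which $s/X$ converges. Its limit minimizes $\Phi(\cdot,1)$, so it is at most $1$, and it is positive because $D<Kd$. Put

$$x=x_{K-1}=X-s+o(B),\qquad W=W_x,\qquad r=\frac{ds}{2K},\qquad\mathbf Y=Y^{K-1}.$$

Since $d<2K$, we have $s-r\ge cB$ for large $B$. Below, $p(\cdot\mid\cdot)$ denotes conditional probability in the flat model.

*Step 1 (entropy of one message).* Inequality (10) with $k=K-1$ gives $f_{K-1}(x)\le s+r+o(B)$. Inequality (9) with $j=K$ and $x'=X$ gives $f_K(x)\ge s+r-o(B)$. The numbers $a_i=H(Y_i\mid Y^{i-1},W)$ are nonincreasing, and

$$f_{K-1}(x)-f_K(x)=\frac1{K(K-1)}\sum_{i<K}(a_i-a_K).$$

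Hence $a_1-a_K=o(B)$, and so $H(Y_1\mid W)\le s+r+o(B)$.

*Step 2 (concentration).* Let $\xi_i=\log\{2^{-s}/p(Y_i\mid W)\}$. Then $\xi_1\ge-B$ and $\mathbb E\xi_1\le r+o(B)$.

Let $\tilde P$ keep the law of $\theta$ but draw the messages independently from $p(\cdot\mid W)$. On the support of the flat model, its likelihood ratio against $\tilde P$ is $2^{\sum_i\xi_i}$. Under $\tilde P$, the vectors $\hat\theta$ and $\theta$ are independent given $W$. Summing over the values of $W$ gives

$$\tilde P[\Lambda\le\rho^2]\le2^{dx/2}(2\rho)^d/\omega.$$

Fix $\epsilon>0$ and take $\rho^2=2^{-X+\epsilon B/d}$. The right side is then $2^{-Kr+\epsilon B/2+o(B)}$, so

$$\Pr\Bigl[\sum_{i\le K}\xi_i\le Kr-\epsilon B\Bigr]\le\Pr[\Lambda>\rho^2]+2^{Kr-\epsilon B}\tilde P[\Lambda\le\rho^2]\to0.$$

The $\xi_i$ are i.i.d. given $\theta$. By Jensen's inequality, $\Pr[\xi_1\le r-\epsilon B]^K$ is at most the probability on the left. As $\epsilon$ is arbitrary, $\mathbb E(r-\xi_1)_+=o(B)$. The bound on $\mathbb E\xi_1$ then gives $\mathbb E(\xi_1-r)_+=o(B)$.

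Now consider

$$\imath(\theta):=\log\frac{p(\mathbf Y\mid\theta)}{p(\mathbf Y\mid W)}=\sum_{i<K}\xi_i+\log\frac{\prod_{i<K}p(Y_i\mid W)}{p(\mathbf Y\mid W)}.$$

The last ratio has mean at most one. By Markov's inequality, for every $\epsilon>0$ we have $\imath(\theta)\le(K-1)(r+\epsilon B)$ with probability tending to one.

*Step 3 (a confusable target).* As in the copy construction of Zhang and Yeung (1998), let $\theta'$ be a conditionally independent copy of $\theta$ given $(W,\mathbf Y)$. Let $\lambda=2^{-s}|\Gamma_\theta\cap\Gamma_{\theta'}|$ be the overlap of their message sets. Given $W$, the law of $(\theta,\theta',\mathbf Y)$ is

$$P(d\theta\mid W)\,P(d\theta'\mid W)\;p(\mathbf y\mid\theta)\,\frac{p(\mathbf y\mid\theta')}{p(\mathbf y\mid W)}.$$

It is supported on $\mathbf y\in(\Gamma_\theta\cap\Gamma_{\theta'})^{K-1}$, a set of $p(\cdot\mid\theta)$-mass $\lambda^{K-1}$. Therefore

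$$\Pr\bigl[\lambda\le2^{-r-2\epsilon B},\ \imath(\theta')\le(K-1)(r+\epsilon B)\bigr]\le2^{-(K-1)\epsilon B}.$$

Since $\imath(\theta')$ has the same law as $\imath(\theta)$, we get $\lambda>2^{-r-2\epsilon B}$ with probability tending to one.

The expected loss equals $\mathbb E\bigl[2^{-s}\sum_{y\in\Gamma_\theta}\|\hat\theta(\mathbf Y,y)-\theta\|_\infty^2\bigr]$, and the same holds with $\theta'$ in place of $\theta$. Add the two expressions, keep only $y\in\Gamma_\theta\cap\Gamma_{\theta'}$, and apply the triangle inequality. This gives

$$\mathbb E\bigl[\lambda\|\theta-\theta'\|_\infty^2\bigr]\le4\cdot2^{-X}.$$

By Markov's inequality, $\|\theta-\theta'\|_\infty^2\le2^{-x'}$ with probability tending to one, where $x'=X-r-3\epsilon B$. Choose $\epsilon$ small enough that $x'\ge x+\epsilon B$ for large $B$.

*Step 4 (contradiction).* With probability tending to one, $W_{x'}$ is among at most $3^d$ cubes determined by $\theta'$. Fano's inequality and data processing give $H(W_{x'}\mid W,\mathbf Y)=o(B)$. Lemma 11 gives $H(W\mid\mathbf Y)\le4d$, so $H(W_{x'}\mid\mathbf Y)=o(B)$.

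Apply (10) with $k=K$ and the levels (2), replacing $x_{K-1}$ by $x'$. By (5),

$$B\ge\Phi(s,X)+\frac{d\,\epsilon B}{2K(K-1)}-o(B).$$

This contradicts $\Phi(s,X)=B+o(B)$. ∎

### A.6 Proof of Proposition 6

**Lower bound.** As Dubey and Huo observe, a node that knows $\ell^\star$ can simulate its sample. The simulation preserves symmetry, so Theorem 2 applies. The term $c/n$ is Le Cam's two-point bound for the pooled $Kn$ observations.

**Upper bound.** All token probabilities are at least $e^{-2L}/V$. By Hoeffding's inequality, clipped plug-in estimates $\hat t_i\in[0,1)^d$ satisfy

$$\max_i\|\hat t_i-t\|_\infty\le\delta:=C\sqrt{\log n/n}$$

with probability at least $1-1/n$.

Each node runs the layered protocol on its own estimate. With tag length $h$, this reads at most $\nu=mh/2+O(1)$ digits per coordinate, so it depends only on the integers $z_{iv}=\lfloor2^\nu\hat t_{iv}\rfloor$. For every $v$, the node appends $z_{iv}\bmod4$ and the number of trailing ones in $z_{iv}$. This header has $O(\log(h+2))$ bits.

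Take the largest $h\ge1$ for which the message fits in $B$ bits and $2^{-\nu}\ge2\delta$. If there is none, set $h=0$ and use the empty prefix. Maximality gives $2^{-mh}\le C(\delta^2+B^C2^{-2KB/D})$.

On the good event, for each $v$ the integers $z_{iv}$ take at most two consecutive values. The residues show which messages use the larger one. The trailing-ones count of the smaller determines the bitwise XOR of the two. The aggregator therefore knows the XOR between each node's address prefix and that of the vector $(\min_i\hat t_{iv})_v$.

Polynomial evaluation is $\mathbb F_2$-linear in the address bits. The aggregator can thus convert every message into the one this common vector would have produced with the same tag. That vector is within $\delta$ of $t$. The proofs of Lemma 1 and Theorem 3(i) now give expected loss at most $C(2^{-mh}+\delta^2)$. The bad event adds at most $32L^2/n$. ∎

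## Appendix B: Proofs for Section 5

### B.1 A change of measure

Apply the reduction of Appendix A.1. Let $P$ be the joint law of $\theta$ and the full transcript $\mathbf Y$, which has $N=KBT$ bits.

**Lemma 12.** *For every law $Q\ll P$ under which $\theta$ is uniform on the cube,*

$$\log\frac1{\mathbb E_P\Lambda}\le\mathrm{KL}_2(Q\|P)+\frac2dI_Q(\theta;\mathbf Y)+C\log(N+1).$$

*Proof.* We use the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}_2(Q\|R)+\log\mathbb E_R2^g$ twice. Put $\zeta=\frac d2\log(1/\Lambda)\ge0$, and let $R$ be the product of the marginals of $Q$. A volume bound gives $R[\zeta\ge u]\le2^{d-u}$, so $\mathbb E_R2^{\beta\zeta}\le2^d/(1-\beta)$ for $0<\beta<1$.

Take $g=\beta\zeta$ with $\beta=N/(N+1)$. Since $I_Q\le N$,

$$\mathbb E_Q\zeta\le I_Q+1+2d+2\log(N+1).$$

A second application, with $R=P$ and $g=\log\Lambda$, gives the claim. ∎

The laws $Q$ below make selected nodes send identical messages. Zhang et al. (2026) use a related common-output reference for symmetry breaking. Here its divergence is traded against information about the target.

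### B.2 Proof of Theorem 7

**Lower bound.** For a fixed target and broadcast sequence, the event that a node produces a given history depends only on its own seed. Hence the transcript probability given $\theta$ factors as

$$\prod_t\prod_iq_t(y_{it}\mid\theta,\ \text{earlier broadcasts},\ y_{i,<t}),$$

with the same kernels $q_t$ for all nodes.

Partition the nodes into groups of sizes $g_k$. Under $Q$, in every round each group independently draws one message from its kernel, and all its members send that message. Let $h_k\in[0,BT]$ be the sum over rounds of the entropy of group $k$'s message, given $\theta$ and the past, under $Q$. Then

$$\mathrm{KL}_2(Q\|P)=\sum_k(g_k-1)h_k,\qquad I_Q(\theta;\mathbf Y)\le\sum_k(BT-h_k).$$

The first two terms in Lemma 12 total at most $BT\sum_k\max\{2/d,g_k-1\}$. Choosing the minimizing partition gives the bound.

**Upper bound.** We combine data transmission with random splitting in the style of Capetanakis (1979). The aggregator broadcasts the multiset of histories. Nodes with equal histories form a class, and each node knows the sizes and lexicographic order of all classes. In that order, each class of size $g\le1+2/d$ sends the next $B$ unsent address bits. Members of larger classes send independent uniform strings.

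Consider a round that starts with class sizes $(g_k)$ and delivers $N_t$ address bits. Given the past,

$$2^{-2N_t/d}\,\Pr[\text{no class splits}]=2^{-B\sum_k\max\{2/d,\,g_k-1\}}\le2^{-\gamma B}.$$

Splits occur in at most $K-1$ rounds, so there are at most $(T+1)^{K-1}$ possible sets of such rounds. By successive conditioning, each set contributes at most $2^{-\gamma B(T-K+1)}$ to $\mathbb E\,2^{-2\sum_tN_t/d}$. Lemma 1 completes the bound.

**The value of $\gamma$.** If $d\ge4$, then $g-1\ge2g/d$ for all $g\ge2$, so singletons are optimal and $\gamma=2K/d$. If $d\le3$, merging two singletons lowers their cost from $4/d$ to $\max\{2/d,1\}$. ∎

### B.3 Proof of Theorem 8

**Lower bound.** Given $\theta$ and the past, the messages of a round are i.i.d. Construct $Q$ round by round. For each past transcript, let $\bar h$ be the entropy of one message, averaged over the conditional $Q$-law of $\theta$.

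If $\bar h\ge2B/(d+2)$, leave the round unchanged. It adds no divergence and at most $K(B-\bar h)$ bits of information, and $\frac2dK(B-\bar h)\le2KB/(d+2)$.

Otherwise, draw one message and copy it to all nodes. The round's contribution to $\mathrm{KL}_2+\frac2dI$ is then at most

$$(K-1)\bar h+\frac2d(B-\bar h).$$

This is affine in $\bar h\in[0,2B/(d+2)]$, with endpoint values $2B/d$ and $2KB/(d+2)$.

Every round thus contributes at most $\gamma_0B$. The chain rules and Lemma 12 give the claim.

**Upper bound.** The bound is trivial for $T\le K$. If $\gamma_0=2/d$, all nodes simply send the same successive address bits. Otherwise put $h=\lfloor2B/(d+2)\rfloor$ and $r=B-h$, so that $2r/d\ge h$.

Maintain a public affine subspace of dimension $Kr$ that contains the first $N$ address bits, starting from $N=Kr$. Let $u\in\mathbb F_2^{Kr}$ be the coordinates of this prefix in a public affine frame. In each round, draw fresh public uniform $r\times Kr$ binary matrices $G_\tau$, one for each $h$-bit tag. A node draws a tag $\tau$ and sends $(\tau,G_\tau u)$. The aggregator broadcasts the received equations. All parties intersect the subspace with them and increase $N$ by their rank, which restores the dimension to $Kr$.

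With $J$ distinct tags, write the rank as $Jr-\kappa$. The number $4^\kappa$ counts ordered pairs of vectors in the left kernel of the stacked matrix. There are at most $1$, $3\cdot2^{Jr}$ and $2^{2Jr}$ pairs spanning dimension $0$, $1$ and $2$, respectively. They lie in the kernel with probabilities $1$, $2^{-Kr}$ and $2^{-2Kr}$. Hence $\mathbb E[4^\kappa\mid J]\le5$, and (11) gives

$$\mathbb E\,2^{-2(Jr-\kappa)/d}\le5\,\mathbb E\,2^{-Jh}\le C2^{-Kh}\le C2^{-\gamma_0B}.$$

Run $T-K$ such rounds, whose ranks are independent. In the last $K$ rounds, all nodes send $u$ directly. The aggregator then knows all $N$ bits, and Lemma 1 gives the bound. ∎

### B.4 Proof of Proposition 9

Put $h=\lfloor8B/(d+4)\rfloor$ and $r=B-h$. Since $d\ge12$, we have $r\ge h$. Read the first $Kr$ address bits as a polynomial of degree below $K$ over $\mathbb F_{2^r}$. In round one, each node sends a random $h$-bit tag and the value of the polynomial there. The aggregator broadcasts the $J$ distinct tags.

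By (11), the event $J<K/2$ contributes at most $C2^{-Kh/2}$ to the risk. If $J\ge K/2$, the $J$ tag classes have $JB\ge(K-J)r$ bits available in round two. They send the top $K-J$ coefficients, which complete the interpolation, followed by further address bits.

The recovered prefix has length $J(2B-h)\ge Jdh/4$, so the loss is at most $32L^22^{-Jh/2}$. This value of $J$ has probability at most $C2^{-(K-J)h}$. Summing over $J$ bounds the risk by $C2^{-Kh/2}\le C2^{-4KB/(d+4)}$. ∎
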